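# Representation of Gibbs fields by synchronous fields of nearly minimal period.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Younes proved that every Gibbs field on $n$ sites with $q$ states is a synchronous random field of period $n$. We determine the smallest sufficient period up to an additive term of order $\log n$. Put $\kappa=n\log q/\log(1+n(q-1))$. For every $k\ge\kappa+C(q)\log n$, all Gibbs fields are exactly $k$-periodic synchronous fields. For $k<\kappa$ almost none of them is, and for $k\le\kappa-2$ some of them lie at total variation distance $1-O(n^{-1/2})$ from the whole class.

**Keywords.** Gibbs distributions, synchronous distributions, parallel sampling, exponential families, marginal polytopes.

**AMS Classification.** Primary: 60G60. Secondary: 60C05, 62E10, 65Y05.

## 1 Introduction.

Let $S$ be a set of $n\ge2$ sites, each taking its state in a set $F$ with $q\ge 2$ elements, and let $\Omega=F^S$. The Gibbs fields on $\Omega$ are the probability distributions which charge every configuration. They form an open simplex $\mathcal P^+$ of dimension $q^n-1$.

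The usual samplers for such fields update one site at a time. To allow all sites to be updated at once, Younes introduced the class $\mathcal S_k$ of *$k$-periodic synchronous fields* ([Younes 1994], [Younes 1996]). These are the stationary laws of Markov chains of order $k-1$ which draw all sites independently given the past, and which satisfy a cyclic form of reversibility. The period $k$ thus measures the memory of the sampler. For $k=2$ the class is very restricted ([Kozlov and Vasilyev 1980]). On the other hand, the representation theorem of [Younes 1996, Theorem 4] states that

$$\mathcal S_n=\mathcal P^+ .$$

We ask how large the period really has to be. Set

$$N=1+n(q-1),\qquad \kappa=\frac{n\log q}{\log N}.$$

A count of parameters shows that $k\ge\kappa$ is necessary. We prove that $k\ge \kappa+C\log n$ is sufficient, with $C$ depending only on $q$. For binary fields, the period $n$ is therefore replaced by $n/\log_2 n+O(\log n)$, which is optimal up to the remainder term.

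The construction of [Younes 1996] uses $k$ nearly equal configurations and a potential of range $k$. It has too few parameters to cover $\mathcal P^+$ as soon as $k\le n-2$. We shall instead use $k$ very different configurations. The difficulty is that they cannot be designed freely, as hidden variables could: by cyclic invariance, each of them must itself follow the prescribed law.

We know of no earlier improvement of the period $n$. Later work on synchronous dynamics treats particular classes of fields, for instance reversible automata ([Dai Pra et al. 2002]), the approximation of pair interactions ([Dai Pra et al. 2012]), or automata with memory two ([Casse and Marcovici 2020]). Universality has been studied more closely for layered neural networks ([Sutskever and Hinton 2008], [Montúfar 2015]), and exact representation by belief networks was obtained in [Smirnov 2026]. These networks have pair interactions and exponentially many layers, and the laws of their hidden layers are unconstrained.

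Several known ideas enter our proof. The passage from a limiting representation to an exact one by local inversion follows [Younes 1996]. Simplicial faces of marginal polytopes were used for representation problems in [Kahle 2010] and [Montúfar 2013]. Our energies are sums of products indexed by random patterns, as in higher order associative memories ([Newman 1988], [Krotov and Hopfield 2016]). Here, however, the patterns must come from an arbitrary prescribed set, and must be global extrema of exactly equal height. To equalize the heights we adapt the golfing scheme of [Gross 2011].

Section 2 contains the definitions and two elementary lemmas. The representation theorem is stated and proved in Section 3. Section 4 deals with periods smaller than $\kappa$.

## 2 Synchronous fields and their energies.

### 2.1 Definition and notation.

We take $S=\{1,\dots,n\}$. An element $X=(x^1,\dots,x^k)$ of $\Omega^k$ is called a *word*. The configuration $x^j$ is its *letter* in *layer* $j$, and $(x^1_s,\dots,x^k_s)$ is its *column* at site $s$. We write $\tau X=(x^k,x^1,\dots,x^{k-1})$ and call the words $\tau^jX$ the *rotations* of $X$. The empirical distribution of the letters is $e_X=\frac1k\sum_j\delta_{x^j}$.

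Following [Younes 1996], let $\mathcal D_k$ be the set of positive probability distributions $\mu$ on $\Omega^k$ such that

(a) $\mu\circ\tau=\mu$;

(b) under $\mu$, given $x^2,\dots,x^k$, the coordinates of $x^1$ are independent.

The class $\mathcal S_k$ consists of the laws of $x^1$ under the elements of $\mathcal D_k$.

We denote the Hamming distance on $\Omega$ by $d$, and put $\sigma(x,y)=1-d(x,y)/n$. Logarithms are natural unless a base is shown. All constants, and the meaning of "$n$ large", depend only on $q$.

### 2.2 Multi-additive functions.

A function on $\Omega$ is *additive* if it has the form $\sum_s f_s(x_s)$. Constants, indicators $\mathbf 1[x_s=v]$, and the functions $d(\cdot,y)$ and $\sigma(\cdot,y)$ are additive. Fix $a\in F$. The constant $1$ and the indicators with $v\ne a$ form a basis of the additive functions, with $N$ elements.

Let $\mathcal M_k$ be the space of functions on $\Omega^k$ which are additive in each layer when the other layers are fixed. It is the $k$-th tensor power of the space of additive functions, so it has a basis of $N^k$ functions with values in $\{0,1\}$. A product of such multi-additive functions of *disjoint* sets of layers is again multi-additive.

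**Lemma 1** *A positive probability distribution $\mu$ on $\Omega^k$ belongs to $\mathcal D_k$ if and only if $\log\mu$ is a $\tau$-invariant element of $\mathcal M_k$.*

Proof. Condition (b) says that $\log\mu$ is additive in the first layer. Under (a), this is equivalent to additivity in every layer. □

### 2.3 Simplicial sets.

We call $\mathcal B\subset\Omega^r$ *simplicial* if

(S1) every real function on $\mathcal B$ is the restriction of an element of $\mathcal M_r$;

(S2) some $V\in\mathcal M_r$ vanishes on $\mathcal B$ and is positive outside $\mathcal B$.

Geometrically, $\mathcal B$ is the vertex set of a simplicial face of the marginal polytope (an $S$-set in [Montúfar 2013]).

**Lemma 2** *Let $\mathcal B$ be simplicial. Then so is every subset of $\mathcal B$. Moreover, for each $B\in\mathcal B$ there are $G^-,G^+\in\mathcal M_r$ which coincide on $\mathcal B$ with the indicator of $\{B\}$, and satisfy $G^-\le0\le G^+$ outside $\mathcal B$.*

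Proof. For $\mathcal B'\subset\mathcal B$, extend the indicator of $\mathcal B\setminus\mathcal B'$ by (S1) and add a large multiple of $V$. This gives (S2) for $\mathcal B'$, and (S1) is inherited. For the second assertion, extend the indicator of $\{B\}$ and subtract or add a large multiple of $V$. □

## 3 Representation with a period close to $\kappa$.

### 3.1 The representation theorem.

**Theorem 1** *For every $q\ge2$ there is a constant $C$ such that, for all $n\ge2$ and all integers*

$$k\ \ge\ \frac{n\log q}{\log(1+n(q-1))}+C\log n,$$

*one has $\mathcal S_k=\mathcal P^+$.*

The proof rests on two propositions. The first one provides large simplicial sets of short words whose letters lie in an arbitrary given set.

**Proposition 1** *There is a constant $C_1$ with the following property for $n$ large. Let $A\subset\Omega$ with $|A|\ge q^{n/\log^2n}$. Then there are an integer $r\le\kappa+C_1\log n$ and a simplicial set $\mathcal B\subset\Omega^r$ such that $\mathcal B\subset A^r$, $|\mathcal B|\ge |A|/n^9$, and no two words of $\mathcal B$ have a letter in common.*

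The second one writes a Gibbs field as a triangular combination of empirical distributions of words, each of which can be singled out by an element of $\mathcal M_k$.

**Proposition 2** *There is a constant $C$ such that, for $n\ge 2$, $k\ge\kappa+C\log n$ and $\pi\in\mathcal P^+$, one can find words $W_t\in\Omega^k$, numbers $c_t>0$ and functions $P_t\in\mathcal M_k$, $1\le t\le q^n$, with the following properties.*

*(i) $\pi=\sum_tc_t\,e_{W_t}$.*

*(ii) Some letter $y_t$ of $W_t$ occurs in no $W_{t'}$ with $t'>t$.*

*(iii) $P_t(W_t)=1$, and $P_t(X)\le0$ for all $X\ne W_t$.*

*(iv) $P_t(X)=0$ if $X\neq W_t$ and $X$ is a rotation of some $W_{t'}$ with $t'\ge t$.*

We first deduce the theorem from Proposition 2, and then Proposition 2 from Proposition 1. The latter is proved in Sections 3.4 and 3.5.

### 3.2 Proof of Theorem 1.

Fix $\pi\in\mathcal P^+$ and apply Proposition 2. Let $O_t$ be the set of rotations of $W_t$. These sets are disjoint by (ii). The functions $Q_t=\sum_{j=0}^{k-1}P_t\circ\tau^j$ are $\tau$-invariant elements of $\mathcal M_k$. By (iii) and (iv),

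$$Q_t(W_t)\ge1,\qquad Q_t\le0\ \text{ outside }O_t,\qquad Q_t(W_{t'})=0\ \text{ for }t'>t .$$

The matrix $(Q_t(W_{t'}))$ is thus triangular and invertible. For $u\in\mathbb R^{q^n}$, let $T_u$ be the linear combination of the $Q_t$ such that $T_u(W_t)=u_t$ for all $t$. It depends linearly on $u$.

For $u=\mathbf 1=(1,\dots,1)$, the coefficients $\lambda_t$ of this combination satisfy

$$\lambda_tQ_t(W_t)=1-\sum_{t'>t}\lambda_{t'}Q_{t'}(W_t),$$

so they are positive by downward induction on $t$. Hence $V=1-T_{\mathbf 1}$ vanishes on $\bigcup_tO_t$ and is at least $1$ elsewhere.

Define $\Phi_\alpha:\mathbb R^{q^n}\to\mathbb R^\Omega$ by

$$\Phi_\alpha(u)(x)=\sum_{X;\ x^1=x}\exp\big[T_u(X)-\alpha V(X)\big].$$

When $\alpha\to\infty$, this map and its differential converge, uniformly on compact sets, to the map

$$\Phi_\infty(u)=\sum_t|O_t|\,\exp(u_t)\,e_{W_t}$$

and its differential. At the point $u^0_t=\log(c_t/|O_t|)$ we have $\Phi_\infty(u^0)=\pi$. The vectors $e_{W_t}$ are linearly independent by (ii), so the differential $D$ of $\Phi_\infty$ at $u^0$ is invertible.

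Choose a closed ball with centre $u^0$ and radius $\varepsilon>0$ on which $\|\mathrm{Id}-D^{-1}d_u\Phi_\infty\|\le1/4$. For large $\alpha$, the map $u\mapsto u-D^{-1}(\Phi_\alpha(u)-\pi)$ is $\frac12$-Lipschitz on this ball and moves its centre by at most $\varepsilon/2$. It therefore has a fixed point $u$, for which $\Phi_\alpha(u)=\pi$. The function $\mu=\exp(T_u-\alpha V)$ then has total mass $1$ and first marginal $\pi$. It belongs to $\mathcal D_k$ by Lemma 1. □

### 3.3 Proof of Proposition 2.

We remove the mass of $\pi$ in $q^n$ steps, starting from $\pi_1=\pi$. At step $t$ we have a nonnegative measure $\pi_t$ with support $A_t$. We shall choose $W_t\in A_t^k$ so that $e_{W_t}(y)/\pi_t(y)$ has a *unique* maximizer $y_t$ in $A_t$, and then set

$$c_t=\pi_t(y_t)/e_{W_t}(y_t),\qquad \pi_{t+1}=\pi_t-c_te_{W_t}.$$

This gives $\pi_{t+1}\ge0$ and $A_{t+1}=A_t\setminus\{y_t\}$, so (i) and (ii) hold.

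The steps are grouped into stages. Let $A$ be the support when a stage begins. If $|A|>2^{k/2}$ the stage is called *ordinary*. Otherwise it is the *final* stage, and contains all remaining steps. By increasing $C$ we can ensure that $q^n\le 2^{k/2}$ for any given finite set of values of $n$. We may therefore assume $n$ large when dealing with ordinary stages.

*Ordinary stages.* Let $s$ be the first site at which the elements of $A$ do not all agree. Let $a$ be a most frequent state at $s$ in $A$, and let $b$ be another state occurring there. The set $\{x\in A: x_s=a\}$ has at least $|A|/q\ge2^{\kappa/2}/q\ge q^{n/\log^2n}$ elements. Applying Proposition 1 to it, we get $r$ and $\mathcal B$ with $|\mathcal B|\ge|A|/(qn^9)$.

Each step of the stage will use one word of $\mathcal B$. A word is *available* at step $t$ if it has not yet been used and all its letters are in $A_t$. The stage continues as long as some word is available and some $x\in A_t$ has $x_s=b$.

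At most $nq$ stages end because a state has disappeared from a site. A step makes at most two words unavailable, namely the one used and the one containing $y_t$. Every other ordinary stage thus lasts at least $|\mathcal B|/2$ steps, and multiplies the size of the support by at most $1-1/(2qn^9)$. The number of ordinary stages is consequently at most $nq+2qn^{10}\log q+1<n^{11}$.

Write the number of the current stage with $\lceil11\log_2n\rceil$ binary digits. Replace each $0$ by $ab$ and each $1$ by $ba$, and call the resulting string $E$. The *label* of the stage is the string $L_1L_2L_3$, where

$$L_i=a\,b^{3+i}\,a\,E\qquad(i=1,2,3)$$

and powers denote repetition. Its length $h=O(\log n)$ is the same for all ordinary stages. We choose $C$ so that $k\ge h+r+7$.

At step $t$, pick an available word $B$ and form $W_t$ as follows.

- Layers $1,\dots,h$ receive letters of $A_t$ whose states at $s$ spell the label.
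- The layers in $J=\{h+1,\dots,h+r\}$ receive $B$.
- Layers $h+r+1,\dots,k-1$ receive copies of the first letter of $B$.
- Let $m(y)$ be the number of occurrences of $y$ in the first $k-1$ layers. Layer $k$ receives a maximizer $y_t$ of $m(y)/\pi_t(y)$ over $A_t$.

The last rule makes $y_t$ the unique maximizer of $e_{W_t}/\pi_t$. Except possibly in layer $k$, the column of $W_t$ at $s$ equals $L_1L_2L_3\,a^{k-h}$, which we call the *ideal column* of the stage.

For $j\le h$, let $\chi_j(X)$ be the indicator that $x^j_s$ equals the $j$-th symbol of the label. Let $G^\pm$ be the functions given by Lemma 2 for $B$, applied to the part $X^J$ of $X$ which lies in the layers $J$.

*Final stage.* Starting from $A_t$, repeatedly choose a site where the current set is not constant, and keep only the elements having a least frequent occurring state there. The size is at least halved each time. We end with some $y_t\in A_t$ and a set $I$ of at most $\log_2|A_t|\le k/2$ sites, such that no other element of $A_t$ agrees with $y_t$ on all of $I$. (This halving argument is standard for teaching sets, see [Doliwa et al. 2014].)

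Take $W_t=(y_t,\dots,y_t)$. For this step put $h=2|I|$, and list the sites of $I$, each one twice, as $s_1,\dots,s_h$. Let $\chi_j(X)$ be the indicator that $x^j$ agrees with $y_t$ at $s_j$. Put $J=\emptyset$ and $G^\pm=1$.

*The functions $P_t$.* In both cases, define

$$P_t(X)=G^-(X^J)\prod_{i\le h}\chi_i(X)\ -\ G^+(X^J)\sum_{j\notin J}d(x^j,W_t^j)\prod_{i\le h,\ i\ne j}\chi_i(X). \tag{1}$$

In each product the factors depend on disjoint layers, so $P_t\in\mathcal M_k$. Clearly $P_t(W_t)=1$. The quantity subtracted in (1) is always nonnegative. The first term is positive only when $X^J=W_t^J$ and all $\chi_i(X)$ equal $1$. In that case $P_t(X)=1-\sum_{j\notin J}d(x^j,W_t^j)$, which is nonpositive for $X\ne W_t$. This proves (iii).

To prove (iv), observe that $P_t(X)=0$ as soon as two of the $\chi_i(X)$ vanish. Let $X\ne W_t$ be a rotation of $W_{t'}$, with $t'\ge t$. If $t$ is in the final stage, then $X=(y,\dots,y)$ with $y\in A_t\setminus\{y_t\}$, and two of the $\chi_i(X)$ do vanish.

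Suppose now that $t$ is in an ordinary stage with site $s$, and that at most one $\chi_i(X)$ vanishes. The label contains both $a$ and $b$ at least twice, so the column of $X$ at $s$ is not constant. Hence $t'$ is in an ordinary stage whose site is at most $s$. Since supports decrease, that site is also at least $s$, so it equals $s$.

Rotate the ideal column of the stage of $t'$ by the rotation that takes $W_{t'}$ to $X$. In the first $h$ positions, the result differs from the label of the stage of $t$ in at most two places. It therefore contains one of the three strings $L_i$ of that label exactly, in its original position. In particular it has a maximal run of $3+i$ equal symbols there.

Now read any ideal column cyclically. It has exactly one maximal run of each of the lengths $4$, $5$ and $6$, at positions which do not depend on the stage. All its other maximal runs have length at most $2$ or at least $8$. It follows that the rotation is the identity. The two stages then have the same string $L_i$, hence the same $a$, $b$ and $E$, and so they coincide. Thus $X=W_{t'}$ for another step of the same stage, and $X^J\in\mathcal B\setminus\{B\}$. Both $G^-(X^J)$ and $G^+(X^J)$ vanish, so $P_t(X)=0$. □

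### 3.4 Proof of Proposition 1.

In this section and the next, $n$ is large and

$$|A|=q^{\theta n},\qquad 1/\log^2n\le\theta\le1 .$$

All estimates are uniform in $A$. We use three lemmas, whose proofs are postponed. The first one gives a random additive function which peaks at a point of $A$, but is small in mean square at every fixed point of $\Omega$.

**Lemma 3** *There is a constant $\gamma>0$ such that, with $m=N\theta^{2\gamma}$, there exists a random pair $(y,f)$, where $y\in A$ and $f$ is additive, satisfying*

$$f(y)=1,\qquad |f(x)|\le1-n^{-3}\ \text{ for }x\ne y,$$

*and, for every fixed $x\in\Omega$,*

$$\mathbb E f(x)^2\le\frac{1+2/n}{m},\qquad \mathbb P(y=x)\le\frac{n^6}{|A|}.$$

The second one gives a random configuration which is exactly uniform on many sites, and belongs to $A$ reasonably often.

**Lemma 4** *There are a set $I\subset S$ with $|I|\ge n/5$, a random $z\in\Omega$ whose restriction to $I$ is uniform on $F^I$, and an event, called success, of probability*

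$$\omega\ge\frac1{15q}\,q^{-(1-\theta)n/4},$$

*such that, given success, $z$ is uniform on a subset of $A$ with at least $|A|/5$ elements.*

The third one shows that one such layer turns approximate interpolation into exact interpolation, at almost no cost in supremum norm.

**Lemma 5** *Let $j\le n$ and $M\le q^n$. Let $w_1,\dots,w_M\in\Omega^j$, $\varphi_1,\dots,\varphi_M\in\mathcal M_j$ and $\iota:\Omega^j\to\{1,\dots,M\}$ satisfy, for all $i$ and $X$,*

$$|\varphi_i(X)|\le1,\qquad\varphi_i(w_i)=1,\qquad\iota(w_i)=i,\qquad\sum_{i'\ne\iota(X)}\varphi_{i'}(X)^2\le n^{-12}.$$

*Let $z_1,\dots,z_M$ be independent copies of $z$. With probability at least $1-q^{-n}$, the set of words $(w_i,z_i)$ satisfies (S1), and there is $T\in\mathcal M_{j+1}$ such that*

$$T(w_i,z_i)=1\ \text{ for all }i,\qquad T(X,x)\le|\varphi_{\iota(X)}(X)|+4n^{-4}\ \text{ for all }X,x.$$

*Choice of parameters.* Put

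$$\ell=\Big\lceil\frac{(1+\theta)\,n\log q}{2\log m}\Big\rceil,\qquad \delta=\frac{\theta^2}{25q},\qquad p=\Big\lceil\frac{30\log n}{\delta}\Big\rceil,\qquad r=\ell+p+2 .$$

By convexity, $\log(1/\theta)\le3(1-\theta)\log\log n$ on the range of $\theta$, since this holds at both ends. Hence $\log m\ge(1-\frac{1-\theta}4)\log N$, and

$$\ell\le\kappa\,\frac{1-(1-\theta)/2}{1-(1-\theta)/4}+1\le\kappa\Big(1-\frac{1-\theta}4\Big)+1 .$$

If $\theta\ge1/2$, then $p=O(\log n)$. If $\theta<1/2$, then $\ell\le7\kappa/8+1$ and $p=O(\log^5n)$, so $p\le\kappa/8$. In both cases $r\le\kappa+C_1\log n\le n$.

Let $M=\lfloor|A|/(n^8\omega^2)\rfloor$. By Lemma 4,

$$M\le q^{(1+\theta)n/2}\le\min(m^\ell,q^n). \tag{2}$$

We draw $M$ words $B_1,\dots,B_M$ of length $r$, making all draws independently. For $j\le\ell$, the letter $B_i^j$ is drawn together with a function $f_i^j$ according to Lemma 3. The next $p$ letters are uniform on $A$. The last two are drawn according to Lemma 4. Define

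$$Z_i(X)=\prod_{j=1}^{\ell}f_i^j(x^j),\qquad Y_i(X)=\prod_{j=\ell+1}^{\ell+p}\sigma(x^j,B_i^j).$$

*The first $\ell$ layers.* For fixed $X$, the variables $Z_i(X)^2$ are independent and lie in $[0,1]$. By (2), the sum of their expectations is at most $(1+2/n)^\ell\le e^2$. Since $e^v\le1+2v$ on $[0,1]$, we get $\mathbb E\exp\sum_iZ_i(X)^2\le e^{15}$. There are at most $q^{n^2}$ words $X$. Markov's inequality therefore shows that, with probability at least $1-q^{-n}$,

$$\sum_iZ_i(X)^2\le n^3\quad\text{for all }X. \tag{3}$$

*The next $p$ layers.* Using $\log v\le\sqrt v$, we see that a Hamming ball of radius $\delta n$ has at most

$$(eq/\delta)^{\delta n}\le\exp\big(n\sqrt{eq\delta}\big)\le|A|^{1/2}$$

elements. For $i\ne i'$, the probability that $d(B_i^j,B_{i'}^j)\le\delta n$ in at least half of these $p$ layers is thus at most $2^p|A|^{-p/4}\le|A|^{-p/8}\le q^{-3n}$. With probability at least $1-q^{-n}$ this happens for no pair. Then $\sigma\le e^{-d/n}$ and the triangle inequality give

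$$Y_i(X)Y_{i'}(X)\le e^{-\delta p/2}\le n^{-15}\quad\text{for all }X\text{ and }i\ne i'. \tag{4}$$

Assume (3) and (4). Let $\iota(X)$ be the first index maximizing $Y_i(X)$. It depends only on these $p$ layers. We have $\iota(B_i)=i$, and $Y_i(X)^2\le n^{-15}$ for $i\ne\iota(X)$. In particular the words $B_i$ are distinct, and

$$\sum_{i\ne\iota(X)}Y_i(X)^2Z_i(X)^2\le n^{-12}. \tag{5}$$

*The last two layers.* Set

$$\varphi_i=Y_iZ_i\,\sigma(x^{r-1},B_i^{r-1}),\qquad \varphi_i'=Y_iZ_i\,\sigma(x^{r},B_i^{r}).$$

Condition on all draws except those of layer $r$. By (5), Lemma 5 applies to the functions $\varphi_i$, with layer $r$ as the additional layer. It applies in the same way to the $\varphi_i'$, with layer $r-1$ as the additional layer. Altogether, with probability at least $1-4q^{-n}$, the set $\{B_1,\dots,B_M\}$ satisfies (S1), and there are $T,T'\in\mathcal M_r$, equal to $1$ on this set, such that

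$$T(X)+T'(X)\le|\varphi_{\iota(X)}(X)|+|\varphi'_{\iota(X)}(X)|+8n^{-4}.$$

If $X$ is none of the $B_i$, it differs from $B_{\iota(X)}$ in some layer. This layer contributes a factor of modulus at most $1-n^{-3}$ to at least one of the two products on the right, and all factors have modulus at most $1$. Hence $T(X)+T'(X)\le2-n^{-3}+8n^{-4}<2$. So (S2) holds with $V=2-T-T'$. We have shown that $\{B_1,\dots,B_M\}$ is a simplicial set of $M$ words on an event $\mathcal G$ of probability at least $1-4q^{-n}$.

*Selection of the words.* Call $i$ *admissible* if the last two draws of $B_i$ were both successes. This has probability $\omega^2$ and implies $B_i\in A^r$. Given that two distinct indices are admissible, their letters are independent, with laws whose atoms are at most $n^6/|A|$. The two words then share a letter with probability at most $r^2n^6/|A|\le n^8/|A|$.

Let $\Delta$ be the number of admissible indices minus the number of pairs of admissible indices whose words share a letter. By the choice of $M$,

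$$\mathbb E\Delta\ge M\omega^2-\tfrac12(M\omega^2)^2\,n^8/|A|\ge\tfrac12M\omega^2 .$$

Since $\Delta\le M$ and $\omega^2\ge q^{-n/2}/(15q)^2$, it follows that

$$\mathbb E[\Delta\mathbf 1_{\mathcal G}]\ge\tfrac12M\omega^2-4Mq^{-n}\ge\tfrac14M\omega^2\ge|A|/n^9 .$$

Fix an outcome in $\mathcal G$ with $\Delta\ge|A|/n^9$. Keep the admissible words, and delete one word from each pair sharing a letter. At least $\Delta$ words remain, and they form a simplicial set by Lemma 2. □

### 3.5 Proofs of Lemmas 3, 4 and 5.

Proof of Lemma 3. Let $y$ first be uniform on $A$, and let $\rho_s$ be the conditional law of $y_s$ given $y_1,\dots,y_{s-1}$. Define

$$g(x)=\sum_sg_s(x_s),\qquad g_s(v)=\frac{\mathbf 1[y_s=v]-\rho_s(v)}{\sqrt{\rho_s(v)(1-\rho_s(v))}},$$

with $g_s(v)=0$ when $\rho_s(v)\in\{0,1\}$. For fixed $x$, the $g_s(x_s)$ are martingale differences of variance at most $1$. Hence

$$\mathbb Eg(x)^2\le n. \tag{6}$$

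We have $g_s(y_s)=\sqrt{1/\rho_s(y_s)-1}$. For $v\ne y_s$, the inequality $\rho_s(v)\le1-\rho_s(y_s)$ gives $|g_s(v)|\le g_s(y_s)$. Thus $|g|\le\Gamma$ everywhere, where $\Gamma=g(y)$. Also $\mathbb Eg_s(y_s)^2\le q-1$, so that $\mathbb E\Gamma^2\le qn^2$.

We next bound from below

$$\mathbb E\Gamma=\sum_s\mathbb E\beta(\rho_s),\qquad\text{where }\ \beta(\rho)=\sum_{v\in F}\sqrt{\rho(v)(1-\rho(v))}.$$

If $H$ denotes entropy, then, for a constant $C_2$ and all distributions $\rho$ on $F$,

$$\beta(\rho)\ge H(\rho),\qquad\beta(\rho)\ge\sqrt{q-1}-C_2\,(\log q-H(\rho)). \tag{7}$$

The first inequality follows from $e^\xi-1\ge\xi^2$ for $\xi\ge0$, applied to $\xi=\log(1/\rho(v))$. For the second, let $\bar\rho$ be the uniform distribution. The function $\beta$ equals $\sqrt{q-1}$ at $\bar\rho$ and is smooth near that point. By symmetry, its differential along the simplex vanishes there. As $\beta\ge0$, the difference $\sqrt{q-1}-\beta(\rho)$ is at most a constant times $\|\rho-\bar\rho\|_1^2$ on the whole simplex. We conclude by Pinsker's inequality, $\|\rho-\bar\rho\|_1^2\le2(\log q-H(\rho))$.

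The chain rule gives $\sum_s\mathbb EH(\rho_s)=\theta n\log q$. By (7), there are constants $c>0$ and $C_3\ge1$ such that

$$\mathbb E\Gamma\ge n\sqrt{q-1}\,\max\big(c\,\theta,\ 1-C_3(1-\theta)\big)\ge n\sqrt{q-1}\ \theta^{\gamma} \tag{8}$$

for a large enough constant $\gamma$. Indeed, if $C_3(1-\theta)\le1/2$, then $1-C_3(1-\theta)\ge e^{-2C_3(1-\theta)}\ge\theta^{2C_3}$. Otherwise $\theta$ is bounded away from $1$, and $\theta^{\gamma-1}\le c$ for large $\gamma$.

Put $\Gamma_0=\min(\Gamma,n^3)$. Since $\Gamma_0\ge\Gamma-\Gamma^2/n^3$, we have $\mathbb E\Gamma_0\ge\mathbb E\Gamma-q/n$. As $\mathbb E\Gamma\ge cn/\log^2n$, this implies $\mathbb E\Gamma_0\ge(1-o(1/n))\,\mathbb E\Gamma\ge1$.

Now change the law of $y$ by the density $\Gamma_0^2/\mathbb E\Gamma_0^2$, keeping $g$ the same function of $y$. This density is at most $n^6$, which gives the required bound on the atoms. Under the new law $\Gamma>0$. Writing $\widetilde{\mathbb E}$ for the new expectation, we get from (6) and (8)

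$$\widetilde{\mathbb E}\Big(\frac{g(x)}\Gamma\Big)^2\le\frac{\mathbb Eg(x)^2}{(\mathbb E\Gamma_0)^2}\le\frac{1+o(1/n)}{(N-1)\,\theta^{2\gamma}}\le\frac{1+1/n+o(1/n)}m .$$

Finally take

$$f=(1-n^{-2})\,g/\Gamma+n^{-2}\sigma(\cdot,y).$$

Then $f(y)=1$, and $|f(x)|\le1-n^{-3}$ for $x\neq y$. The $L^2$ norm of $f(x)$ exceeds that of $g(x)/\Gamma$ by at most $n^{-2}$, which is $o(1/n)\,m^{-1/2}$ because $m\le qn$. Hence $\widetilde{\mathbb E}f(x)^2\le(1+2/n)/m$. □

Proof of Lemma 4. Split $S$ into four blocks of size $\lfloor n/4\rfloor$ or $\lceil n/4\rceil$, and let $\Lambda=\lceil2|A|^{3/4}\rceil\le3|A|^{3/4}$. Call a configuration on a block *crowded* if it is the restriction of more than $\Lambda$ elements of $A$. Each block has at most $|A|^{1/4}/2$ crowded configurations. So at most $|A|/16$ elements of $A$ have all four restrictions crowded. Consequently, for some block $I$, the set $A^*$ of elements of $A$ whose restriction to $I$ is not crowded has at least $15|A|/64\ge|A|/5$ elements.

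Order $A^*$, and draw $(\xi,i)$ uniformly in $F^I\times\{1,\dots,\Lambda\}$. If $\xi$ has at least $i$ extensions in $A^*$, let $z$ be the $i$-th one and declare success. Otherwise let $z$ be a fixed extension of $\xi$ in $\Omega$. Each element of $A^*$ arises from exactly one successful pair. Thus $z$ is uniform on $A^*$ given success, and

$$\omega=\frac{|A^*|}{\Lambda q^{|I|}}\ge\frac{|A|^{1/4}}{15\,q^{n/4+1}}.$$

□

Proof of Lemma 5. We correct the interpolation error repeatedly, using a fresh site of the additional layer each time. Relabel the sites so that $I=\{1,\dots,R\}$, with $R\ge n/5$. Let $\epsilon=n^{-4}$, and let $\|\cdot\|$ be the supremum norm on $\mathbb R^M$. For $v,v'\in F$ put

$$K(v,v')=\frac{q\,\mathbf 1[v=v']-1}{q-1}.$$

Then $|K|\le1$, $K(v,v)=1$, and $K(v,v')$ has mean zero when $v'$ is uniform.

Fix $u\in\mathbb R^M$ with $\|u\|\le1$. Set $u^1=u$ and, for $s=1,\dots,R$,

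$$U_s(X,x)=\sum_iu_i^s\,\varphi_i(X)\,K(x_s,z_{i,s}),\qquad u_i^{s+1}=u_i^s-U_s(w_i,z_i),$$

where $z_{i,s}$ is the state of $z_i$ at $s$. Each $U_s$ is in $\mathcal M_{j+1}$. The vector $u^s$ depends only on the states of the $z_i$ at sites before $s$. Conditionally on those states, the $z_{i,s}$ are independent and uniform.

Hoeffding's inequality ([Hoeffding 1963]) states that a sum of independent centred variables with moduli bounded by $a_i$ exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2\sum a_i^2))$. For fixed $s$, $X$ and $v\in F$, the inequality

$$\Big|\sum_{i\ne\iota(X)}u_i^s\,\varphi_i(X)\,K(v,z_{i,s})\Big|\le\epsilon\|u^s\| \tag{9}$$

therefore fails with probability at most $2e^{-n^4/2}$. We require (9) for all $s,X,v$, and for $M+1$ choices of $u$: the vector $\mathbf 1$ and the coordinate vectors $\mathbf e_1,\dots,\mathbf e_M$. These are at most $(q^n+1)nq^{n^2+1}$ conditions, so they all hold with probability at least $1-q^{-n}$. Assume that they do.

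Taking $X=w_i$ and $v=z_{i,s}$ in (9) gives $\|u^{s+1}\|\le\epsilon\|u^s\|$. For each of our $M+1$ vectors, the function $U^u=\sum_sU_s$ thus satisfies

$$|U^u(w_i,z_i)-u_i|=|u_i^{R+1}|\le\epsilon^R, \tag{10}$$

and, by (9) again,

$$|U^u(X,x)|\le\frac{|\varphi_{\iota(X)}(X)|+\epsilon}{1-\epsilon}\le|\varphi_{\iota(X)}(X)|+3\epsilon\le2 . \tag{11}$$

We have $M\epsilon^R\le q^nn^{-4n/5}\le\epsilon/4$. By (10), the matrix $\big(U^{\mathbf e_{i'}}(w_i,z_i)\big)_{i,i'}$ is within $1/2$ of the identity in the operator norm associated with $\|\cdot\|$. It is invertible, which proves (S1), and its inverse has norm at most $2$.

Using (10) for $u=\mathbf 1$, we can then choose $\lambda$ with $\|\lambda\|\le2\epsilon^R$ so that $T=U^{\mathbf 1}+\sum_i\lambda_iU^{\mathbf e_i}$ equals $1$ at every $(w_i,z_i)$. By (11), the added sum has modulus at most $4M\epsilon^R\le\epsilon$. Together with (11) for $u=\mathbf 1$, this gives the bound on $T$. □

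The proof of Theorem 1 is now complete.

## 4 Case of periods smaller than $\kappa$.

We finally show that the period in Theorem 1 is optimal up to the term $C\log n$, even if only a rough approximation is wanted. Let

$$\mathcal E_k=\sup_{\pi\in\mathcal P^+}\ \inf_{\nu\in\mathcal S_k}\ \frac12\sum_{x\in\Omega}|\pi(x)-\nu(x)|$$

be the worst error of $\mathcal S_k$ in total variation.

**Theorem 2** *If $k<\kappa$, then $\mathcal S_k$ has Lebesgue measure zero in $\mathcal P^+$. Moreover, for all $k$,*

$$\mathcal E_k\ge1-3q\,N^{(k+1-\kappa)/2}. \tag{12}$$

Theorems 1 and 2 have the following consequence.

**Corollary 1** *For fixed $q$, the smallest $k$ such that $\mathcal S_k=\mathcal P^+$ is*

$$\frac{n\log q}{\log(1+n(q-1))}+O(\log n).$$

*For any fixed $\varepsilon\in[0,1)$, the same formula holds for the smallest $k$ such that $\mathcal E_k\le\varepsilon$.*

Proof of Theorem 2. By Lemma 1, $\mathcal S_k$ is a smooth image of the space of $\tau$-invariant elements of $\mathcal M_k$ modulo constants. If $k<\kappa$, this space has dimension at most $N^k-1<q^n-1$. The first assertion follows.

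For (12), we dominate the laws of all samples by a single measure of small mass, as is done in universal coding ([Shtarkov 1987]). Let $D=N^k$ and $R=nD$. Then $R/q^n\le N^{k+1-\kappa}$, so we may assume $R<q^n$.

Take a basis of $\mathcal M_k$ with values in $\{0,1\}$. Classify the $R$-tuples of words according to the sums of these $D$ functions along the tuple. There are at most $(R+1)^D$ classes. For $\mu\in\mathcal D_k$, the measure $\mu^{\otimes R}$ is constant on each class. It is therefore bounded by the sum of the uniform distributions on the classes. Projecting on first letters, we obtain a measure $\lambda$ on $\Omega^R$, of mass at most $(R+1)^D$, such that $\nu^{\otimes R}\le\lambda$ for all $\nu\in\mathcal S_k$.

Let $a=\lceil\sqrt{Rq^n}\,\rceil\le q^n$. For $A\subset\Omega$, let $A^{(R)}$ be the set of $R$-tuples of distinct elements of $A$. If $A$ is a uniformly random set of size $a$, a given tuple belongs to $A^{(R)}$ with probability at most $(a/q^n)^R$. We can thus fix $A$ of size $a$ with

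$$\lambda(A^{(R)})\le(R+1)^D(a/q^n)^R. \tag{13}$$

Let $\pi$ be uniform on $A$, let $\nu\in\mathcal S_k$, and let $1-\eta$ be their distance in total variation. The measure $\min(\pi,\nu)$ is carried by $A$, has mass $\eta$, and has atoms at most $1/a$. Choosing the entries of a tuple one after the other gives

$$\nu^{\otimes R}(A^{(R)})\ge\max(\eta-R/a,\,0)^R .$$

We compare this with (13) and use $(R+1)^{D/R}=(R+1)^{1/n}\le q$. This yields

$$\eta\le\frac Ra+\frac{qa}{q^n}\le(1+2q)\sqrt{R/q^n}\le3q\,N^{(k+1-\kappa)/2}.$$

Since $\pi$ is a limit of Gibbs fields and the distance to $\mathcal S_k$ is continuous, (12) follows. □

Remark: We do not know whether the term $C\log n$ in Theorem 1 can be replaced by a constant. In our proof it comes from the labels of Section 3.3 and from the $p$ separating layers of Section 3.4. The theorem concerns the period only, and makes no claim about the locality or the mixing time of the sampler.
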